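# The Cost of Column Pivoting in Li's Algorithm for Inverse Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Li's Newton method for the additive inverse eigenvalue problem factors $n$ shifts of one matrix by QR with column pivoting, at $O(n^4)$ operations per iteration. We reduce 4-clique detection on $\Theta(n)$ vertices to a single iteration. The instances can be taken real symmetric or upper Hessenberg, their data have $O(\log n)$ bits, and the method converges quadratically on them. One correct digit of the first iterate, or of the limit, decides the clique problem.

Under the combinatorial clique conjecture, therefore, no combinatorial implementation that follows the exact pivot rule can lower the exponent 4, even after polynomial preprocessing. For unrestricted implementations, an exponent below 3 would give an exponential saving for CNF satisfiability with unbounded clause width.

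## §1. INTRODUCTION

An inverse eigenvalue problem asks for a matrix of prescribed structure and spectrum; see [2], [3] for background. We study the cost of one method for the real additive problem.

PROBLEM A. *Given $A_0\in\mathbb R^{n\times n}$ and distinct real targets $\lambda_1^*,\dots,\lambda_n^*$, find $c\in\mathbb R^n$ such that the targets are the eigenvalues of $A(c)=A_0+\operatorname{diag}(c)$.*

Starting from an idea of Kublanovskaya [4], Li [1] applied Newton's method to the last diagonal entries of the triangular factors of the matrices $A(c)-\lambda_i^*I$. His first method ([1, Algorithm 3.1], called Algorithm P here) uses column pivoting [5] and takes $O(n^4)$ operations per iteration. His second reduces $A(c)$ to Hessenberg form and gives up column pivoting. It takes $O(n^3)$ operations on Problem A, but in his tests it diverged from points at which the first converged.

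Can one obtain the iterates of the first method at the price of the second? The $n$ matrices differ only by multiples of $I$, and once the last pivot of each is known, the iteration can be finished in $O(n^3)$ operations (§5). We show that finding these $n$ indices is nevertheless as hard as finding a 4-clique. So is computing the first iterate to one digit, and so is deciding which solution the method approaches.

The reductions are unconditional. To read them as lower bounds we use two hypotheses.

HYPOTHESIS C (see [12, Conjecture 2]). *For no $k\ge3$ and $\eta>0$ does a combinatorial algorithm detect $k$-cliques in graphs on $V$ vertices in time $O(V^{k-\eta})$.*

HYPOTHESIS W. *For no $\eta>0$ can satisfiability of CNF formulas with $3d$ variables and at most $2^d$ clauses, of any width, be decided in time $O(2^{(3-\eta)d})$.*

The word "combinatorial" is informal. It excludes algebraic devices such as Strassen's multiplication [15] and admits the classical methods of matrix computation. Under C we obtain the lower bound $n^{4-o(1)}$ for combinatorial implementations, which matches Li's count. Under W we obtain $n^{3-o(1)}$ for all implementations.

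Several related hypotheses were refuted in 2026 by algebraic methods, including the unrestricted clique hypothesis and the strong exponential time hypothesis for bounded clause width; see the account in [13]. We use neither. To our knowledge C remains open, and W follows from a hypothesis that [14] lists as not known to be ruled out.

For later methods related to Li's, see [6], [7]. The closest lower bounds we know are the P-completeness theorems of Vavasis [8] and of Leoncini, Manzini and Margara [9], from which we take the idea of making a factorization perform logic. They concern the parallel complexity of one factorization, and do not address whether work can be shared among shifts. We also borrow the exclusion mechanism of greedy independent sets [10], the splitting of variables in [11], and the use of cliques against data structures, as in [17].

NOTATION: $\|\cdot\|$ is the Euclidean or spectral norm, $e_p$ is a coordinate vector, and $\mathbf 1$ is the vector of ones. $B_{[p]}$ is $B$ with column $p$ removed. The bracket $[\,\cdot\,]$ around a statement is 1 if the statement is true and 0 otherwise. $C$ denotes absolute constants, not always the same.

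Section 2 describes the Newton step. Section 3 constructs the instances and proves convergence, and §4 derives the lower bounds.

## §2. COLUMN PIVOTING AND THE NEWTON STEP

Let $B\in\mathbb R^{n\times n}$ have Gram matrix $G=B^TB$. The squared distance from column $p$ to the span of a set $S$ of independent columns is

$$d_p(S)=G_{pp}-G_{pS}G_{SS}^{-1}G_{Sp}.\tag{2.1}$$

We call this the *value* of $p$. It cannot increase as $S$ grows. Column pivoting starts from $S=\emptyset$ and repeatedly adds an index of largest value. Ties may be broken in any way throughout this paper.

Suppose $B_{[p]}$ has rank $n-1$. Let $q$ be a unit vector orthogonal to its columns, let $x$ minimize $\|Bx\|$ subject to $x_p=1$, and put $r=q^TBe_p$. Then

$$Bx=rq,\qquad q^TB=re_p^T.\tag{2.2}$$

If $p$ is the last pivot and $B\pi=QR$, we may take $q=Qe_n$ and $r=r_{nn}$. In the notation of [1], $x=\pi\binom{-R_{11}^{-1}R_{12}}{1}$.

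Both $x$ and $qq^T$ are polynomial expressions in $B$ and $(B_{[p]}^TB_{[p]})^{-1}$. Choose the sign of $q$ continuously. Then $q,x,r$ are smooth, and

$$\text{their first two derivatives are bounded by }\big(n+\|B\|+\sigma_{\min}(B_{[p]})^{-1}\big)^C.\tag{2.3}$$

Differentiating $r=q^TBx$ and using (2.2) gives $dr=q^T(dB)x$, as in [1, Theorem 2.1]. One iteration of Li's first method on Problem A is therefore as follows.

ALGORITHM P:

a) For each target $\lambda$, find the last pivot $p$ of $B=A(c)-\lambda I$ and form $q,x,r$.

b) Solve the $n$ equations $\sum_kq_kx_k\Delta_k=-r$, one for each target, and put $c_+=c+\Delta$.

We write $J$ for the matrix of this system.

LEMMA 2.1. *Let $B^0$ have rank $n-1$, with unit left and right null vectors $y$ and $z$, and let $P$ be the support of $z$. Suppose $|z_p|\ge\kappa$ and $\sigma_{\min}(B^0_{[p]})\ge\theta$ for all $p\in P$. If $\|B-B^0\|\le e<\kappa\theta/2$, then the last pivot of $B$ lies in $P$. For every $p\in P$, and a suitable sign of $q$,*

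$$\sigma_{\min}(B_{[p]})\ge\theta/2,\qquad \|x-z/z_p\|\le\frac{4e}{\kappa\theta},\qquad\|q-y\|\le\frac{4e}\theta .$$

PROOF: The first inequality is immediate. Let $p$ be the member of $P$ chosen last. When it is chosen, its distance from the earlier columns is at most $\|Bz\|/|z_p|\le e/\kappa<\theta/2$. Any other unchosen column would be at distance at least $\sigma_{\min}(B_{[p]})\ge\theta/2$. Hence no other column remains.

For any $p\in P$, the vector $x-z/z_p$ has zero $p$th component, and its image under $B$ has norm at most $2e/\kappa$. This gives the second inequality. Finally $\|B_{[p]}^Ty\|\le e$, so the component of $y$ orthogonal to $q$ has norm at most $2e/\theta$. ∎

The next lemma shows that the pivot can decide which solution is found.

LEMMA 2.2. *Let $4\le\gamma\le6$ and $0<\delta\le1$. Take $A_0=\begin{pmatrix}0&\gamma\\\gamma&0\end{pmatrix}$, with the roots $\mu^-<\mu^+$ of $\mu^2-\delta\mu-\gamma^2$ as targets. Then $\delta e_1$ and $\delta e_2$ solve Problem A. If the step at $c=0$ uses the same $p$ for both targets, then $c_+=\delta e_p$ and $\|J^{-1}\|\le C/\delta$. The same bound holds at either solution, for every choice of pivots.*

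PROOF: The solutions are checked by trace and determinant. By symmetry take $p=2$. For a target $\mu$, put $\omega=\sqrt{\gamma^2+\mu^2}$. Then

$$q=(\gamma,\mu)^T/\omega,\qquad x=(2\gamma\mu/\omega^2,\,1)^T,\qquad r=-\delta\mu/\omega .$$

After division by $\mu/\omega$, the equation in b) is

$$\frac{2\gamma^2}{\gamma^2+\mu^2}\,\Delta_1+\Delta_2=\delta .$$

Since $(\mu^+)^2-(\mu^-)^2=\delta\sqrt{\delta^2+4\gamma^2}$, the two equations have determinant of order $\delta$. Their solution is $(0,\delta)$.

At a solution, $q$ and $x$ are eigenvectors. The rows of $J$ are then multiples of $(\cos^2\phi,\sin^2\phi)$ and $(\sin^2\phi,\cos^2\phi)$ by factors of modulus at least 1, where $|\cos2\phi|=\delta/\sqrt{\delta^2+4\gamma^2}$. This gives the last assertion. ∎

## §3. FORMULATION AND CONSTRUCTION OF THE INSTANCES

**3.1. Formulation.** Both lower bounds pass through one problem.

PROBLEM T. *Let $N\ge2$. Given $X\in\{0,1\}^{N\times N}$, integer matrices $Y,Z$ of order $N$ with entries of modulus at most $N$, and $L\subseteq\{1,\dots,N\}$, put*

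$$t_{ijk}=\sum_{l\in L}X_{il}Y_{jl}Z_{kl}.$$

*For every $i$, compute $\beta_i=[\,t_{ijk}>0\text{ for some }j,k\,]$.*

In the construction, a shift selects $i$. The next pivots select the terms of the sum, and later pivots run through $j$, testing all $k$ at once. The outcome breaks a tie in a block of the kind in Lemma 2.2.

From here until §4, $O(\epsilon^k)$ denotes a number, vector or matrix of norm at most $N^C\epsilon^k$. We take $\epsilon$ to be the largest power of 2 not exceeding $N^{-K_0}$, where $K_0$ is a sufficiently large absolute constant. Put

$$\delta=\epsilon^{11},\qquad\zeta=\epsilon^K .$$

The absolute constant $K\ge12$ is fixed last. None of the constants in the error estimates depends on it.

**3.2. Construction.** We first define a Gram matrix $G=I+W$ of order $m=5N+1$. Its indices are named

$$s_1,\dots,s_N;\qquad l^+,\ l^-\ \ (1\le l\le N);\qquad a_1,\dots,a_{N+1};\qquad b_1,\dots,b_N,$$

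and are numbered $1,\dots,m$ with $s_i=i$. Put

$$\hat Y_{jl}=Y_{jl}-Y_{j-1,l}\quad(Y_{0l}=0),\qquad h_j=(N+2-j)\epsilon^6+\epsilon^9 .$$

The symmetric matrix $W$ has the following entries, where $j\le N$ and $i\ne i'$:

$$\begin{gathered}
W(s_i,s_i)=3\epsilon^5,\quad W(l^+,l^+)=2\epsilon^5,\quad W(l^-,l^-)=\epsilon^5,\quad W(a_{N+1},a_{N+1})=h_{N+1},\\
W(s_i,s_{i'})=W(l^+,l^-)=W(b_k,a_{N+1})=\epsilon^2,\qquad W(s_i,l^+)=\epsilon^2(1-X_{il}),\\
W(l^\pm,a_j)=\epsilon^3\hat Y_{jl},\qquad W(l^\pm,b_k)=\pm\epsilon^3Z_{kl}.
\end{gathered}$$

On the indices $a_1,\dots,a_N,b_1,\dots,b_N$ it equals

$$\begin{pmatrix}\operatorname{diag}(h_1,\dots,h_N)&\epsilon^3\mathbf 1\mathbf 1^T\\\epsilon^3\mathbf 1\mathbf 1^T&(N+1)\epsilon^6I\end{pmatrix}+\epsilon^6\begin{pmatrix}\hat Y\hat Y^T&-\hat YZ^T\\-Z\hat Y^T&ZZ^T\end{pmatrix}.\tag{3.1}$$

All other entries are zero. In particular $G=I+O(\epsilon^2)$.

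LEMMA 3.1. *Delete from $G$ the indices $l^+$ with $l\notin L$, and add any symmetric perturbation $O(\epsilon^{10})$. Apply column pivoting to this Gram matrix, with first pivot $s_i$. The pivot sequence has an initial segment $S_0$ that contains $a_1$ and whose members are all chosen at values at least $1+\epsilon^6$. Moreover:*

*(a) if $\beta_i=0$, then $a_{N+1}\in S_0$;*

*(b) if $\beta_i=1$, then $a_{N+1}\notin S_0$ and $d_{a_{N+1}}(S_0)<1$.*

PROOF: Since $G$ is close to $I$, (2.1) shows that the perturbation changes every value by $O(\epsilon^{10})$. We compute without it. Every comparison on which the conclusion depends will have a margin of order at least $\epsilon^9$.

If $W(p,p')=\epsilon^2$ and $p'$ has been chosen, the value of $p$ is from then on at most

$$G_{pp}-\epsilon^4/G_{p'p'}=1-\epsilon^4+O(\epsilon^5)<1 .$$

We say that $p'$ *excludes* $p$.

The pivot $s_i$ excludes the other $s_{i'}$ and each $l^+$ with $X_{il}=0$. The surviving $l^+$ are those with $l\in L$ and $X_{il}=1$. They are orthogonal to $s_i$ and to one another, so they keep the value $1+2\epsilon^5$ and are chosen next. Each excludes its partner $l^-$. The surviving $l^-$ are orthogonal to all these pivots and to one another. They follow at the value $1+\epsilon^5$, since every $a_j$ and $b_k$ has value at most $1+O(\epsilon^6)$.

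Exactly one of $l^+,l^-$ has now been chosen for each $l$. The Gram matrix of the chosen indices is $I+O(\epsilon^5)$. Their elimination therefore subtracts from (3.1), up to $O(\epsilon^{11})$, the matrix

$$\epsilon^6\begin{pmatrix}\hat Y\hat Y^T&\hat Y\Sigma Z^T\\Z\Sigma\hat Y^T&ZZ^T\end{pmatrix},\qquad \Sigma=\operatorname{diag}\big(2X_{il}[l\in L]-1\big)_{l=1}^N .$$

The diagonal blocks cancel those of the second term in (3.1). With $t_{i0k}=0$, the $(a_j,b_k)$ entry becomes

$$\epsilon^3-2\epsilon^6(t_{ijk}-t_{i,j-1,k})+O(\epsilon^{11}).$$

Suppose $a_1,\dots,a_j$ are eliminated next, where $0\le j\le N$. Each later $a_{j'}$ has value $1+h_{j'}+O(\epsilon^{11})$, and $a_{j+1}$ is the largest of these. The value of $b_k$ is

$$\begin{aligned}
&1+(N+1)\epsilon^6-\sum_{j'\le j}\big(\epsilon^3-2\epsilon^6(t_{ij'k}-t_{i,j'-1,k})\big)^2+O(\epsilon^{11})\\
&\qquad=1+h_{j+1}+(4t_{ijk}-1)\epsilon^9+O(\epsilon^{11}).
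\end{aligned}$$

The $t_{ijk}$ are integers. Hence the next pivot is $a_{j+1}$ if $t_{ijk}\le0$ for all $k$, and is some $b_k$ otherwise. In particular $a_1$ is always chosen.

If $\beta_i=0$, the sequence continues through $a_{N+1}$, and we end $S_0$ there. If $\beta_i=1$, some $b_k$ is chosen before $a_{N+1}$ and excludes it, and we end $S_0$ at that $b_k$. All these pivots have value at least $1+h_{N+1}+O(\epsilon^{10})\ge1+\epsilon^6$. ∎

We now place $G$ inside an instance of Problem A. Let $D=\operatorname{diag}(1,\dots,m)$ and

$$\Gamma=50G-(7I+\epsilon D)^2-\epsilon^{11}D^2,\qquad F=\sum_{k=0}^{11}\binom{1/2}{k}(\Gamma-I)^k .$$

Since $\Gamma=I-14\epsilon D+O(\epsilon^2)$, the symmetric matrix $F$ satisfies

$$F^2=\Gamma+O(\epsilon^{12}),\qquad F=I-7\epsilon D+O(\epsilon^2).\tag{3.2}$$

Take $\chi=1$ for a symmetric instance and $\chi=0$ for a Hessenberg one. With $\gamma_i=5+i\epsilon^{10}$, define

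$$M=\begin{pmatrix}I+\epsilon D&F\\\chi F&2I+\epsilon D\end{pmatrix},\qquad \hat A=M\oplus(-M)\oplus\bigoplus_{i=1}^N\begin{pmatrix}0&\gamma_i\\\gamma_i&0\end{pmatrix}.$$

The order is $n=4m+2N=22N+4$. The $i$th small block occupies the *pair* of indices $u_i=4m+2i-1$ and $v_i=4m+2i$. Write $w=a_{N+1}$, and put

$$f=e_w+e_{2m+w},\qquad g=\tfrac{257}{256}(e_{a_1}+e_{2m+a_1}),\qquad H=\sum_{i=1}^N(fe_{u_i}^T+ge_{v_i}^T),$$

$$A_0=\hat A+\zeta(H+\chi H^T).\tag{3.3}$$

This matrix is symmetric for $\chi=1$ and upper Hessenberg for $\chi=0$.

Let $\mu_i^-<\mu_i^+$ be the roots of $\mu^2-\delta\mu-\gamma_i^2$. The *decoupled problem* has the matrix $\hat A$. Its targets are the eigenvalues of $M$ and $-M$, together with the $\mu_i^\pm$. The *actual problem* has the matrix $A_0$, and its targets are dyadic numbers within $\zeta$ of these.

The starting point is zero except for

$$c^{(0)}_{m+l^+}=-\epsilon^4,\qquad c^{(0)}_{3m+l^+}=\epsilon^4\qquad(l\notin L).\tag{3.4}$$

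Only the starting point depends on $L$.

**3.3. Convergence Analysis.** Split $c=(c',c'')$ after its first $4m$ components, and let

$$\Omega_0=\{c:\ \|c'\|_\infty\le\epsilon^3,\ \|c''\|_\infty\le2\delta\}.$$

By (3.2), a symmetric permutation turns $M$ into $\bigoplus_{p=1}^mM_p+O(\epsilon^2)$, where

$$M_p=\begin{pmatrix}1+\epsilon p&1-7\epsilon p\\\chi(1-7\epsilon p)&2+\epsilon p\end{pmatrix}.$$

For $\chi=0$, the eigenvalues of $M_p$ are $1+\epsilon p$ and $2+\epsilon p$. For $\chi=1$ they are

$$\tfrac12(3\pm\sqrt5)+(1\mp14/\sqrt5)\,\epsilon p+O(\epsilon^2).$$

In both cases these $2m$ numbers lie in $[1/3,3]$ and are at least $\epsilon$ apart. The eigenvalues of $M$ are within $O(\epsilon^2)$ of them, by triangularity or by Weyl's inequality. Also $\mu_i^\pm=\pm\gamma_i+O(\delta)$. Thus all targets are at least $\epsilon^{10}/2$ apart.

LEMMA 3.2. *Each target has a set $P$ of admissible indices and unit vectors $y,z$ with the following properties, for both problems and all $c\in\Omega_0$. The last pivot of $B=A(c)-\lambda I$ lies in $P$. For every $p\in P$ we have $|z_p|\ge1/C$ and, with a suitable sign of $q$,*

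$$\sigma_{\min}(B_{[p]})\ge\epsilon^{10}/2,\qquad x=z/z_p+O(\epsilon),\qquad q=y+O(\epsilon).$$

*For the targets at or near $\mu_i^\pm$, $P=\{u_i,v_i\}$. For the others, $y$ and $z$ are left and right eigenvectors of the corresponding block $\pm M_p$, padded with zeros, and $P$ is the support of $z$.*

PROOF: Consider a target near an eigenvalue $\lambda^0$ of a block $\pm M_p$. Form $B^0$ from $\hat A-\lambda^0I$ by replacing $F$ with $I-7\epsilon D$. Up to permutation, $B^0$ is a direct sum of blocks of order 2. One is singular. The others have smallest singular value at least $\epsilon/C$, because their eigenvector matrices have bounded condition numbers.

In the singular block, the nonzero components of $z$ are bounded away from zero. So is the norm of the column left after an index in the support of $z$ is removed. Lemma 2.1 applies with $e=O(\epsilon^2)$, $\theta=\epsilon/C$ and $\kappa=1/C$.

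For a target near $\mu_i^\pm$, take $B^0=\hat A+\operatorname{diag}(c',0)\mp\gamma_iI$ and $y=z=(e_{u_i}\pm e_{v_i})/\sqrt2$. Since $\|M\|\le3$, Lemma 2.1 applies with $e=O(\epsilon^{11})$, $\theta=\epsilon^{10}$ and $\kappa=1/\sqrt2$. ∎

LEMMA 3.3. *In the actual problem at $c^{(0)}$, the last pivot for both targets near $\mu_i^\pm$ is $v_i$ if $\beta_i=1$, and $u_i$ if $\beta_i=0$.*

PROOF: Take first the negative target. It is $\lambda=-5-\tau$ with $\tau=i\epsilon^{10}+O(\epsilon^{11})>0$.

Call the columns $m+1,\dots,2m$ of $B$ *active*, except those altered by (3.4), and label them by the indices of $G$. By (3.2), their Gram matrix is a principal submatrix of

$$F^2+\big((7+\tau)I+\epsilon D\big)^2=50G+(14\tau+\tau^2)I+\epsilon^{11}(2iD-D^2)+O(\epsilon^{12}).\tag{3.5}$$

The altered columns among $m+1,\dots,2m$ have squared norm $50-14\epsilon^4+O(\epsilon^5)<50$. The columns of the pairs have squared norm $50+O(\epsilon^{10})$. All remaining columns have squared norm at most $37+O(\epsilon)$.

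The function $2ip-p^2$ of the integer $p$ is largest at $p=i$, with margin 1. By (3.5), the first pivot is therefore $s_i$. Apply Lemma 3.1 to the active Gram matrix divided by 50. No inactive column can compete with a value of $50(1+\epsilon^6)$, so the pivot sequence of $B$ begins with $S_0$.

Let $S$ be the set chosen before the first of $u_i,v_i$. We claim that every member of $S$ is chosen at a value above 50, and is either active or in another pair. Indeed, such columns vanish in rows $u_i$ and $v_i$. While only they have been chosen, $u_i$ has value at least $\lambda^2+\gamma_i^2>50$. The next pivot has at least this value, which proves the claim by induction.

By Lemma 3.1, it follows that $a_1\in S$, and that $w\in S$ exactly when $\beta_i=0$. The two columns of any pair differ by $O(\epsilon^{10})$, so $S$ contains at most one of them. The Gram matrix of $S$ is thus $50I+O(\epsilon)$.

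Let $\mathcal S$ be the span of the columns in $S$. Columns $u_i$ and $v_i$ are

$$-\lambda e_{u_i}+\gamma_ie_{v_i}+\zeta f\qquad\text{and}\qquad\gamma_ie_{u_i}-\lambda e_{v_i}+\zeta g .$$

The vectors $e_{u_i},e_{v_i}$ are orthogonal to $\mathcal S$, $f$ and $g$. Hence, exactly,

$$d_{u_i}(S)-d_{v_i}(S)=\zeta^2\big(\operatorname{dist}(f,\mathcal S)^2-\operatorname{dist}(g,\mathcal S)^2\big).$$

The inner product of $f$ with active column $p$ is $F_{wp}=[p=w]+O(\epsilon)$. Its inner product with a pair column is $O(\zeta)$. The same calculation applies to $g$, and gives

$$\operatorname{dist}(f,\mathcal S)^2=2-\frac{1-\beta_i}{50}+O(\epsilon),\qquad \operatorname{dist}(g,\mathcal S)^2=\Big(\frac{257}{256}\Big)^2\cdot\frac{99}{50}+O(\epsilon).$$

The constant in the second expression lies between $1.995$ and $1.996$. Thus $u_i$ is chosen before $v_i$ exactly when $\beta_i=1$. By Lemma 3.2, the other member of the pair is the last pivot.

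For the positive target $\lambda=5+\tau$, the active columns are taken from $3m+1,\dots,4m$. The second large diagonal block of $B$ is the negative of the block just considered, and the two columns of a pair now have sum $O(\epsilon^{10})$. The argument is otherwise unchanged. ∎

THEOREM 3.1. *Fix either the symmetric or the upper Hessenberg type, and let $n=22N+4$. From $X,Y,Z$ one can construct an instance of Problem A of that type and order. The construction takes a bounded number of products of matrices of order $O(N)$, and a number of further operations of order $N^2$, all on $O(\log N)$-bit numbers. From $L$ one can construct $c^{(0)}$ in a number of operations of order $N$. The following hold.*

*(a) All data are dyadic numbers with $O(\log N)$ bits, and the targets are at least 1 apart.*

*(b) Algorithm P, started at $c^{(0)}$, is well defined and converges quadratically to a solution. At every iterate, $\|J^{-1}\|\le n^C$.*

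*(c) The last pivots of the first iteration determine all the $\beta_i$, and*

$$|c^{(\nu)}_{v_i}-\beta_i|\le1/10\qquad(\nu\ge1,\ 1\le i\le N).$$

*(d) If $L=\{1,\dots,N\}$, then $c^{(0)}=0$, and all later iterates are within $1/10$ of one fixed 0–1 vector in the maximum norm.*

PROOF: We analyse the instance of §3.2, and then multiply $A_0$, the targets and $c^{(0)}$ by $1/\delta$. This multiplies every iterate by $1/\delta$ and leaves the pivots and $J$ unchanged.

Define $\bar c$ by $\bar c'=0$, $\bar c_{u_i}=\delta(1-\beta_i)$ and $\bar c_{v_i}=\delta\beta_i$. It solves the decoupled problem. Put

$$\Omega=\{c:\ \|c'\|_\infty\le\epsilon^3,\ \|c''-\bar c''\|_\infty\le\sqrt\zeta\}.$$

For large $K$ we have $\Omega\subset\Omega_0$. By (2.3) and Lemma 3.2, the derivatives of $q,x,r$ are bounded by $\epsilon^{-C}$ on $\Omega_0$, for all admissible pivots.

*One step.* Let $c=c^{(0)}$ or $c\in\Omega$. Take the pivots of the actual problem at $c$, and use them to form a step for the decoupled problem. There $q$ and $x$ vanish outside the diagonal block containing the pivot. The Newton system therefore splits into one system for $c'$ and one for each pair.

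By Lemma 3.2, the Jacobian of the system for $c'$ is $J^0+O(\epsilon)$ throughout $\Omega_0$. Up to permutations, the constant matrix $J^0$ is a direct sum of blocks of order 2, with rows $(y_1z_1,y_2z_2)/z_p$.

- For $\chi=0$, these blocks are diagonal, with entries bounded away from zero.
- For $\chi=1$, they have the form found at the end of the proof of Lemma 2.2, with $|\cos2\phi|=1/\sqrt5+O(\epsilon)$.

So $\|(J^0)^{-1}\|\le C$. The residual vanishes at $c'=0$. Integrating the Jacobian along the segment from 0 to $c'$ shows that the residual is $(J^0+O(\epsilon))c'$. The new value of $c'$ is therefore $O(\epsilon)c'$.

For the pairs, Lemmas 2.2 and 3.3 show that the step from $c^{(0)}$ lands exactly on $\bar c''$. From a point of $\Omega$, Lemma 2.2 and Taylor's theorem show that it lands within $\epsilon^{-C}\zeta$ of $\bar c''$. In both cases the inverse Jacobian has norm at most $C/\delta$, provided $K$ is large.

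Passing from the decoupled to the actual problem changes the Jacobian and the residual by at most $\epsilon^{-C}\zeta$. For large $K$, the actual step thus exists and satisfies

$$\|J^{-1}\|\le\epsilon^{-C},\qquad\|c_+'\|_\infty\le\tfrac12\|c'\|_\infty+\epsilon^{-C}\zeta,\qquad\|c_+''-\bar c''\|_\infty\le\epsilon^{-C}\zeta .\tag{3.6}$$

Again for large $K$, all iterates after $c^{(0)}$ remain in $\Omega$, and $\epsilon^{-C}\zeta\le\delta/20$. After scaling, (3.6) and Lemma 3.3 give (c) and (d).

*Convergence.* Let $\rho(c)$ be the largest $|r|$ over all targets and all admissible pivots. By (3.6), eventually $\|c^{(\nu)}-\bar c\|\le\epsilon^{-C}\zeta$, and hence $\rho(c^{(\nu)})\le\epsilon^{-C}\zeta$.

For the pivots used in a step, Taylor's theorem gives $|r(c_+)|\le\epsilon^{-C}\rho(c)^2$. Changing to another admissible pivot $p'$ replaces $|r|$ by a number at most $\|Bx\|/|x_{p'}|\le C|r|$. Consequently

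$$\rho(c_+)\le\epsilon^{-C}\rho(c)^2,\qquad\|c_+-c\|\le\epsilon^{-C}\rho(c).$$

Fix $K$ large enough for all these estimates and for this recursion to contract. The iterates then converge to a point $c^*$ with $\rho(c^*)=0$, which is a solution. For large $\nu$,

$$\|c^{(\nu+1)}-c^*\|\le\epsilon^{-C}\rho(c^{(\nu+1)})\le\epsilon^{-C}\rho(c^{(\nu)})^2\le\epsilon^{-C}\|c^{(\nu)}-c^*\|^2 .$$

This proves (b).

*Cost.* Forming $G$ and $F$ takes a bounded number of matrix products on dyadic numbers of $O(\log N)$ bits. The $\mu_i^\pm$ require only square roots, and for $\chi=0$ the eigenvalues of $M$ are its diagonal entries.

For $\chi=1$ we use a standard refinement (compare [18]). Diagonalizing the blocks $M_p$ transforms $M$ into $\Lambda+E$. Here $\Lambda$ is diagonal with gaps at least $\epsilon/2$, and $E$ is off-diagonal with $\|E\|_F\le\epsilon^{3/2}$. The skew matrix with entries $\Theta_{pp'}=E_{pp'}/(\Lambda_{p'p'}-\Lambda_{pp})$, $p\ne p'$, satisfies $\Lambda\Theta-\Theta\Lambda=-E$. Therefore

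$$\|e^{-\Theta}(\Lambda+E)e^{\Theta}-\Lambda\|_F\le C\|E\|_F^2/\epsilon .$$

Each such step squares $\|E\|_F/\epsilon$ up to a constant factor. A bounded number of steps gives the eigenvalues within $\zeta/2$.

Since $\|\Theta\|\le2\epsilon^{1/2}$, each exponential may be replaced by a Taylor polynomial of bounded degree, and all entries may be rounded to $O(\log N)$ bits. By Weyl's inequality, the additional error can be kept below $\zeta/2$. Finally, the scaled targets are at least $1/(2\epsilon)$ apart, which proves (a). ∎

## §4. LOWER BOUNDS

Fix one of the two matrix types. By an *implementation* we mean any program that, on the inputs of Theorem 3.1, returns one of the following:

- the last pivots of the first iteration of Algorithm P;
- a vector within $1/4$ of $c^{(1)}$ in the maximum norm;
- a vector within $1/4$ of the limit in the maximum norm.

It need not form any factorization. By Theorem 3.1(c), each of these outputs solves Problem T.

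Time counts operations on words of $O(\log n)$ bits. If the implementation is also allowed exact real arithmetic, the conclusions hold in that model.

THEOREM 4.1. *Suppose an implementation runs in time $T(n)$, with $T$ nondecreasing.*

*(a) A 4-clique in a graph on $V$ vertices can be detected in time $T(CV)+O(V^3)$.*

*(b) Suppose instead that the time $T(n)$ per starting point is attained after $O(n^a)$ preprocessing of $A_0$ and the targets. Then, for each fixed $s\ge1$, an $(s+4)$-clique can be detected in time $O\big(V^a+V^3+V^s(T(CV)+V)\big)$.*

*(c) Satisfiability of CNF formulas with $3d$ variables and at most $2^d$ clauses can be decided in time $T(C2^d)+O(2^{2.81d})$.*

*The reductions in (a) and (b) use only classical matrix multiplication.*

PROOF: Let $(\alpha_{ij})$ be the adjacency matrix of the graph, with zero diagonal, and put $\bar\alpha_{ij}=1-\alpha_{ij}$. For a vertex set $U$, define

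$$t_{ijk}=\sum_{l\in U}\alpha_{il}\alpha_{jl}\alpha_{kl}-V(\bar\alpha_{ij}+\bar\alpha_{ik}+\bar\alpha_{jk})-V\sum_{l\notin U}\big([j=l]+[k=l]\big).$$

This is positive exactly when $j,k\in U$ and $i,j,k$ form a triangle with a common neighbour in $U$.

It has the form of Problem T with $N=6V$. For each vertex $l$, take six terms, whose factors from $X$, $Y$ and $Z$ are

$$\begin{gathered}
(\alpha_{il},\alpha_{jl},\alpha_{kl}),\quad(\bar\alpha_{il},[j=l],-V),\quad(\bar\alpha_{il},-V,[k=l]),\\
(1,\bar\alpha_{jl},-V[k=l]),\quad(1,[j=l],-V),\quad(1,-V,[k=l]).
\end{gathered}$$

The first belongs to $L$ when $l\in U$, the next three always belong to $L$, and the last two belong to $L$ when $l\notin U$. Pad $X,Y,Z$ with zero rows. Then $U$ contains a 4-clique exactly when $\beta_i=1$ for some $i\in U$.

For (a), let $U$ be the whole vertex set. The last two terms may then be omitted, so that $N=4V$ and $c^{(0)}=0$.

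For (b), note that $A_0$ and the targets do not depend on $U$. Construct and preprocess them once. For each $s$-clique, let $U$ be its set of common neighbours and make one call from the corresponding starting point.

For (c), split the variables into three groups of $d$, and let $i,j,k$ index the assignments to the groups. For clause $l$, put $X_{il}=1$ if assignment $i$ satisfies none of its literals, and $X_{il}=0$ otherwise. Define $Y_{jl}$ and $-Z_{kl}$ in the same way. Add the term $(1,1,1)$, pad with zeros to order $N=2^d+1$, and let $L$ contain all terms. Then $t_{ijk}$ is 1 minus the number of unsatisfied clauses. The formula is satisfiable exactly when some $\beta_i=1$. Strassen's method carries out the construction within the stated time. ∎

COROLLARY 4.1. *Let $\eta>0$, and take either matrix type.*

*Under Hypothesis C, no combinatorial implementation runs in time $O(n^{4-\eta})$, even after polynomial-time combinatorial preprocessing of $A_0$ and the targets. Without preprocessing, only the case $k=4$ of the hypothesis is needed.*

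*Under Hypothesis W, no implementation of any kind runs in time $O(n^{3-\eta})$.*

PROOF: Apply Theorem 4.1, with $s\ge a$ in part (b). ∎

## §5. CONCLUDING REMARKS

(i) The expense lies entirely in choosing the last pivots. By (2.2), $q$ and $x$ are multiples of $B^{-T}e_p$ and $B^{-1}q$, or are null vectors when $r=0$. After one Hessenberg reduction of $A(c)$, each can be found in $O(n^2)$ operations. Given the pivots, an iteration therefore costs $O(n^3)$. A rule that selects $p$ from an approximate null vector, as in [16], is not subject to our bounds.

(ii) Our instances may already be in Hessenberg form. Under Hypothesis C, then, no combinatorial method can extend the saving of Li's second algorithm to exact column pivoting.

(iii) Some restriction on the algorithm is necessary for the exponent 4. Suppose matrices of order $b$ can be multiplied in $O(b^\omega)$ operations, with $\omega<3$. Apply the usual blocked form of pivoted Cholesky to $B^TB$, updating the trailing matrix once every $b$ steps. This finds the pivots in $O(n^2b+n^3b^{\omega-3})$ arithmetic operations. With $b\approx n^{1/(4-\omega)}$, an iteration costs $O(n^{3+1/(4-\omega)})$, which is $O(n^{3.84})$ for Strassen's method. We have not determined the exponent for unrestricted algorithms.

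(iv) The instances rely on column values whose relative differences are inverse polynomial in $n$. The results do not cover threshold or randomized pivoting. They bound the cost of following Algorithm P, and do not assert that Problem A itself is equally hard.
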